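\documentclass[smallcondensed]{svjour3}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\title{Using Layers of Estimates to Synthesize Opacity-Enforcing Supervisors under Full Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A supervisor that restricts a discrete-event system in order to hide a secret also changes the estimates of any adversary who knows its policy. The main theorem of Moulton et al.\ (arXiv:2110.04334) states that their algorithm returns a maximally permissive supervisor enforcing current-state opacity against such an adversary, when the plant is finite and deterministic and the supervisor observes every event. We show with a seven-state plant that this is false for the algorithm as given. We then replace the algorithm and prove the theorem with the same hypotheses and conclusions. That a finite supervisor of this kind can be computed is due to Dubreil, Darondeau and Marchand; our contribution is a short, self-contained proof, which uses one invariant and no search over paths. For a plant with states $Q$ and events $\Sigma$, the supervisor has at most $|Q|2^{|Q|}$ states, is labelled with the adversary's exact estimates, and is computed in time $\mathcal{O}(|\Sigma||Q|2^{|Q|})$ when operations on subsets of $Q$ have unit cost.
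\keywords{discrete-event systems \and supervisory control \and opacity}
\end{abstract}

\section{Introduction}
A discrete-event system (DES) is opaque if an adversary who sees some of its events is never sure that it is in a secret state. When a system lacks this property, a supervisor can try to obtain it by disabling events. The difficulty is circular: a string that the supervisor removes may have been the only cover for another string, which must then be removed in turn.

Dubreil, Darondeau and Marchand~\cite{Dubreil2010} showed how to compute a finite, maximally permissive supervisor despite this. Moulton et al.~\cite{Moulton2021} proposed a simpler route: compose the plant with the adversary's observer once, and afterwards only delete and relabel states. Their main result~\cite[Theorem~3]{Moulton2021} is stated for a finite deterministic plant and a supervisor that observes every event. It says that their algorithm, \texttt{SYNTHESIZE}, returns a correct and maximally permissive opacity-enforcing supervisor.

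This statement cannot be proved literally, because \texttt{SYNTHESIZE} can return a supervisor that discloses the secret (Proposition~\ref{prop:counter}). What we prove is the same statement for a different algorithm (Theorem~\ref{thm:main}). No hypothesis is added. We also keep the other benefits claimed in~\cite{Moulton2021}: each supervisor state displays the plant's state and the adversary's exact estimate, and the time bound is unchanged when subset operations have unit cost.

The idea is to let an estimate grow by one hidden event at a time, and to give every intermediate set its own entry in a table indexed by sets of states. Each test then looks only one event ahead, and the proof comes down to one invariant of the table. Below we define the problem, examine the claims of~\cite{Moulton2021}, prove the invariant, and read the supervisor from the table. The proof of the main theorem is contained in Sections~\ref{sec:prune}, \ref{sec:build} and~\ref{sec:proof}, and relies on no earlier result about opacity.

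\section{Problem Definition and Related Works}
We first fix notation and state the control problem, and then describe the work on which we build.

\subsection{Discrete-event systems}
The plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0,Q_m)$ with a partial transition function. Its marked states $Q_m$ are the \emph{secret} states. We write $qs$ for $\delta(q,s)$, and $L(G)$ for the set of strings $s$ such that $q_0s$ is defined.

The adversary sees the events in $\Sigma_a\subseteq\Sigma$, which we call \emph{visible}. The other events are \emph{hidden}, and the projection $P:\Sigma^*\to\Sigma_a^*$ erases them. The supervisor sees all events and can disable those in $\Sigma_c\subseteq\Sigma$. The events in $\Sigma_{uc}=\Sigma\setminus\Sigma_c$ are \emph{uncontrollable}. No relation between $\Sigma_a$ and $\Sigma_c$ is assumed. For $X\subseteq Q$ and $\sigma\in\Sigma$, put
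$$X\sigma=\{q\sigma \mid q\in X,\ q\sigma \text{ is defined}\},\qquad X^+=X\cup\bigcup_{\sigma\text{ hidden}}X\sigma.$$

\subsection{The notion of opacity}
An adversary who knows that the system generates $K\subseteq L(G)$, and who observes $w\in\Sigma_a^*$, forms the \emph{estimate}
$$E_K(w)=\{q_0s \mid s\in K,\ P(s)=w\}.$$
\begin{definition}[Current-state opacity]
The language $K$ is \textbf{opaque} if no estimate $E_K(w)$ is a nonempty subset of $Q_m$.
\end{definition}
Equivalently, each string of $K$ that ends in a secret state has the same projection as a string of $K$ that does not.

\subsection{Enforcing opacity through supervisory control}
\begin{definition}[Solution]
A \textbf{solution} is a language $K\subseteq L(G)$ that is prefix-closed, opaque, and controllable, where controllable means $K\Sigma_{uc}\cap L(G)\subseteq K$.
\end{definition}
The closed-loop language of any supervisor, whatever its memory, is nonempty, prefix-closed and controllable. Conversely, an automaton that generates such a sublanguage of $L(G)$ enforces it, by disabling the controllable events that are undefined at its current state~\cite{Ramadge1987}. The nonempty solutions are therefore exactly the behaviours of opacity-enforcing supervisors.

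\begin{problem}[Opacity Control Problem] \label{prob:ocp}
Given $G$, $\Sigma_a$ and $\Sigma_c$, find a supervisor whose closed-loop language is a solution containing every solution, or determine that no supervisor enforces opacity.
\end{problem}
Such a supervisor is \emph{maximally permissive}. This is the setting of~\cite[Theorem~3]{Moulton2021}. That paper treats a supervisor that sees only some $\Sigma_s\supseteq\Sigma_a\cup\Sigma_c$ by a separate reduction to this setting~\cite[Proposition~5]{Dubreil2010}, which we neither use nor reprove.

\subsection{Other approaches to the Opacity Control Problem}
Badouel et al.~\cite{Badouel2007} studied opacity control when every event is controllable, and Takai and Oka~\cite{Takai2008} gave a formula for the largest solution under an additional condition on uncontrollable events. Tong et al.~\cite{Tong2018} allowed incomparable observations, for an adversary who is unaware of the supervisor. Cui et al.~\cite{Cui2026} recently considered an adversary who overhears control decisions. Yin~\cite{Yin2026} gives an overview.

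The closest work is that of Dubreil et al.~\cite{Dubreil2010}, who solved Problem~\ref{prob:ocp}; our description of their method follows the account in~\cite{Moulton2021}. They pair the plant's state with a \emph{condensed} estimate, the set of states that are possible immediately after the last visible event. Each round of their construction determines the paths that lead to disclosure, and then forms a new partial map and a new automaton. Moulton et al.~\cite{Moulton2021} sought to avoid those paths by working with full estimates.

We borrow from both. The layer $V_0$ of Definition~\ref{def:layer} is the condensed estimate of Dubreil et al. The state labels $\frac{q}{A}$, and the operation of replacing $A$ by $A\setminus\{q\}$ in a table, come from Moulton et al. Deleting until nothing changes, while showing that no solution is harmed, is the standard pattern for supremal sublanguages~\cite{Wonham1987}. What we add is the use of the higher layers, together with the one-step deletion rules that they permit.

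\section{Relating Observers: Subobservers versus Relabelling} \label{sec:counter}
The observer $H$ of $G$ is the DFA, obtained by the subset construction, that is in state $E_{L(G)}(w)$ after reading $w\in P(L(G))$. The composition $G\,||\,H$ generates $L(G)$, and after $s$ it is in the state $\frac{q}{A}$ with $q=q_0s$ and $A=E_{L(G)}(P(s))$. The first theorem of~\cite{Moulton2021} follows at once from this description.

\begin{theorem}[Subautomata have subobservers] \label{thm:sub}
Let $G'$ be a subautomaton of $G$, meaning that each string of $L(G')$ leads to the same state in $G'$ as in $G$. Then each string generated by the observer $H'$ of $G'$ leads in $H'$ to a subset of the state to which it leads in $H$.
\end{theorem}
\begin{proof}
The two states are $E_{L(G')}(w)$ and $E_{L(G)}(w)$, and $L(G')\subseteq L(G)$. \qed
\end{proof}

The other two theorems of~\cite{Moulton2021} need the smaller estimate to be determined by the larger one. Their \texttt{REFINE} algorithm deletes given states of $G\,||\,H$, together with all states that lead to them uncontrollably. It then drops $q$ from the label $A$ exactly when $\frac{q}{A}$ has become inaccessible. Their Theorem~2 asserts that the result is $G'\,||\,H'$, where $G'$ is the restricted plant. \texttt{SYNTHESIZE} applies \texttt{REFINE} to the states $\frac{q}{A}$ with $A\subseteq Q_m$ until none is left.

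\begin{proposition}[Deleting and relabelling do not suffice] \label{prop:counter}
There is a seven-state plant for which \texttt{REFINE} does not return $G'\,||\,H'$, the output of \texttt{SYNTHESIZE} is not opaque, and no subautomaton of $G\,||\,H$ generates the largest solution.
\end{proposition}
\begin{proof}
Take $Q=\{0,\dots,6\}$, $q_0=0$, $Q_m=\{2,5\}$, and the transitions
$$0\xrightarrow{u}1\xrightarrow{d}2,\qquad 0\xrightarrow{a}3\xrightarrow{c}5,\qquad 1\xrightarrow{a}4\xrightarrow{c}6,\qquad 0\xrightarrow{b}4\xrightarrow{u}3.$$
Only $u$ is hidden, and only $d$ is uncontrollable. The observer has the states $\{0,1\}$, $\{2\}$, $\{3,4\}$ and $\{5,6\}$, and both $a$ and $b$ lead it to $\{3,4\}$. These sets are disjoint, so $G\,||\,H$ has the same transition diagram as $G$, as is assumed in~\cite[Section~4.1]{Moulton2021}.

The first call to \texttt{REFINE} deletes $\frac{2}{\{2\}}$ and $\frac{1}{\{0,1\}}$, and relabels $\{0,1\}$ as $\{0\}$. All other states stay accessible and keep their labels. No label is now contained in $Q_m$, so \texttt{SYNTHESIZE} stops with the language
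$$K'=\{\epsilon,\ a,\ ac,\ b,\ bc,\ bu,\ buc\}.$$
The label reached by $ac$ is $\{5,6\}$, whereas $E_{K'}(ac)=\{5\}\subseteq Q_m$. This proves the first two claims.

A solution containing $u$ would contain $ud$ and have the estimate $\{2\}$. Every solution therefore lies in $K'$, and so cannot contain $ac$. The language $K^\star=K'\setminus\{ac\}$ is prefix-closed and controllable, and its nonempty estimates are $\{0\}$, $\{3\}$, $\{3,4\}$ and $\{5,6\}$. It is thus the largest solution. It forbids $c$ after $a$ and allows $c$ after $bu$, although both strings lead to $\frac{3}{\{3,4\}}$ in $G\,||\,H$. This proves the third claim. \qed
\end{proof}

The faulty step is the assertion $match_{\Sigma_o}\leq\rho_{G,G'}$ in the proof of~\cite[Theorem~2]{Moulton2021}, which says that strings reaching the same state of $G\,||\,H$ are kept or removed together. Above, $ua$ and $b$ reach the same state and only $b$ is kept. A correct method has to allow one estimate to split into several.

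\section{Updating the Table of Subsets} \label{sec:prune}
We make room for every possible split by keeping a table $T:2^Q\to 2^Q$. Informally, $T(X)$ is the part of $X$ that a supervisor may still hope to use.

\subsection{The \texttt{PRUNE} algorithm}
\begin{definition}[Doomed state] \label{def:doomed}
Relative to the current table, a set $A\subseteq Q$ is \textbf{live} if $T(A)=A$, and \textbf{closed} if $T(A^+)=A$. A state $q$ of a live set $A$ is \textbf{doomed} in $A$ if one of the following holds:
\begin{enumerate}
\item[(D1)] $q\notin T(A^+)$;
\item[(D2)] $A$ is closed and $A\subseteq Q_m$;
\item[(D3)] $A$ is closed and, for some $\sigma\in\Sigma_{uc}$, the state $q\sigma$ is defined and lies outside $A$ (if $\sigma$ is hidden) or outside $T(A\sigma)$ (if $\sigma$ is visible).
\end{enumerate}
\end{definition}
Algorithm~\ref{alg:prune} removes doomed states, in any order.

\begin{algorithm}[htb]
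\KwData{Plant $G$ with secret states $Q_m$; alphabets $\Sigma_a$ and $\Sigma_c$.}
\KwResult{A table $T$ in which no live set has a doomed state.}
$T(X)=X$ for every $X\subseteq Q$\;
\While{some state $q$ is doomed in some live set $A$}
{Replace every entry of $T$ that equals $A$ by $T(A\setminus\{q\})$\;}
\caption{The \texttt{PRUNE} algorithm}
\label{alg:prune}
\end{algorithm}

\subsection{Proof of correctness for the \texttt{PRUNE} algorithm}
At all times, \emph{$T(X)$ is a live subset of $X$}. This holds initially, and an iteration replaces $A$ by a live proper subset of $A$ while leaving every other live set live. In particular, closed sets are live. Each iteration shrinks at least the entry $T(A)$, so the algorithm terminates.

It remains to show that \texttt{PRUNE} deletes nothing that a solution needs.

\begin{definition}[Layer] \label{def:layer}
Fix a solution $K$. For $w\in\Sigma_a^*$ and $i\geq0$, the \textbf{layer} $V_i(w)$ is the set of states $q_0s$ such that $s\in K$, $P(s)=w$, and $s$ ends with at most $i$ consecutive hidden events.
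\end{definition}
The layers $V_i(w)$ increase with $i$, and their union is $E_K(w)$. Since $K$ is prefix-closed,
\begin{equation} \label{eq:layers}
V_0(\epsilon)\subseteq\{q_0\},\qquad V_0(w\sigma)\subseteq E_K(w)\sigma\quad(\sigma\in\Sigma_a),\qquad V_{i+1}(w)\subseteq V_i(w)^+.
\end{equation}

\begin{lemma}[Layers are never cut] \label{lem:layers}
For every solution $K$, all $w$ and $i$, and at every stage of \texttt{PRUNE}:
\begin{enumerate}
\item[(a)] if $V_i(w)\subseteq X$, then $V_i(w)\subseteq T(X)$;
\item[(b)] if $V_i(w)\subseteq A$ and $A$ is closed, then $E_K(w)\subseteq A$.
\end{enumerate}
\end{lemma}
\begin{proof}
At any stage, (a) implies (b). Indeed, $V_i(w)\subseteq A$ gives $V_{i+1}(w)\subseteq A^+$ by~\eqref{eq:layers}, hence $V_{i+1}(w)\subseteq T(A^+)=A$, and so on for all higher layers.

Statement (a) holds initially. Suppose that it holds before an iteration, and consider a live set $A$, a layer $V=V_i(w)\subseteq A$, and a state $q\in V$. We check that $q$ is not doomed in $A$.
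\begin{itemize}
\item Since $V\subseteq A^+$, (a) gives $q\in T(A^+)$. So (D1) fails.
\item If $A$ is closed, then $q\in E_K(w)\subseteq A$ by (b). As $K$ is opaque, $A\not\subseteq Q_m$. So (D2) fails.
\item Let $A$ be closed, $\sigma\in\Sigma_{uc}$, and $q\sigma$ defined. As $K$ is controllable, $q\sigma\in E_K(w)\subseteq A$ if $\sigma$ is hidden. If $\sigma$ is visible, then $q\sigma\in V_0(w\sigma)\subseteq E_K(w)\sigma\subseteq A\sigma$, and (a) gives $q\sigma\in T(A\sigma)$. So (D3) fails.
\end{itemize}
Now let the iteration remove a doomed state $q$ from $A$, and let $T(X)=A$ be one of the entries that it changes. A layer contained in $X$ lies in $A$ by (a), and avoids $q$ by the check above. It therefore lies in $A\setminus\{q\}$ and, by (a) again, in the new entry $T(A\setminus\{q\})$. \qed
\end{proof}

\section{Synthesizing Opacity-Enforcing Supervisors}
From now on, $T$ is the table returned by \texttt{PRUNE}.

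\subsection{The \texttt{BUILD} algorithm} \label{sec:build}
For $X\subseteq Q$, put $X_0=T(X)$ and $X_{i+1}=T(X_i^+)$. Each $X_i$ is live and (D1) no longer applies, so $X_i\subseteq X_{i+1}\subseteq X_i^+$. The sequence is therefore constant after at most $|Q|$ steps. Call its limit $R(X)$. By construction:
\begin{enumerate}
\item[(R1)] $R(X)$ is closed and contains $T(X)$;
\item[(R2)] each state of $R(X)$ is reached from a state of $X$ by a possibly empty path of hidden events, all of whose states lie in $R(X)$.
\end{enumerate}
Algorithm~\ref{alg:build} composes the plant with an observer in the usual way, except that $R(X)$ takes the place of the set of all states reachable from $X$ by hidden events.

\begin{algorithm}[htb]
\KwData{Plant $G$ with secret states $Q_m$; alphabets $\Sigma_a$ and $\Sigma_c$.}
\KwResult{A supervisor $\mathcal{S}$, or the null automaton.}
Compute $T$ with \texttt{PRUNE}, and compute $R$ from $T$\;
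\If{$q_0\notin R(\{q_0\})$}{Return the null automaton\;}
Take $\frac{q_0}{R(\{q_0\})}$ as the initial state of $\mathcal{S}$\;
\ForEach{state $\frac{q}{A}$ added to $\mathcal{S}$, and event $\sigma$ with $q\sigma$ defined}
{
Let $B=A$ if $\sigma$ is hidden, and $B=R(A\sigma)$ if $\sigma$ is visible\;
\If{$q\sigma\in B$}{Add the state $\frac{q\sigma}{B}$, if new, and the transition $\frac{q}{A}\xrightarrow{\sigma}\frac{q\sigma}{B}$\;}
}
\caption{The \texttt{BUILD} algorithm}
\label{alg:build}
\end{algorithm}

\subsection{Worked example}
Consider the plant of Proposition~\ref{prop:counter}. The sets $\{0\}$, $\{3\}$, $\{4\}$, $\{3,4\}$ and $\{5,6\}$ are layers of $K^\star$, so they stay live. Rule (D2) gives $T(\{2\})=T(\{5\})=\emptyset$, and rule (D3) then gives $T(\{0,1\})=\{0\}$.

The supervisor starts in $\frac{0}{\{0\}}$, where $u$ is disabled. After $a$ it is in $\frac{3}{\{3\}}$, where $c$ is disabled because $R(\{5\})=\emptyset$. After $bu$ it is in $\frac{3}{\{3,4\}}$, where $c$ is enabled. State $3$ has been split as required, and the supervisor generates $K^\star$.

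\subsection{Proof of correctness for the \texttt{BUILD} algorithm} \label{sec:proof}
\begin{theorem}[Main theorem] \label{thm:main}
Let $G=(Q,\Sigma,\delta,q_0,Q_m)$ be a DFA with secret states $Q_m$, let $\Sigma_a,\Sigma_c\subseteq\Sigma$ be arbitrary, and let the supervisor observe every event. The automaton $\mathcal{S}$ returned by \texttt{BUILD} generates a solution $L$ that contains every solution. Thus $\mathcal{S}$ is a correct and maximally permissive opacity-enforcing supervisor, unless it is null, in which case no supervisor enforces opacity. Moreover, each $s\in L$ leads $\mathcal{S}$ to the state $\frac{q_0s}{E_L(P(s))}$.
\end{theorem}
\begin{proof}
Put $A_\epsilon=R(\{q_0\})$ and $A_{w\sigma}=R(A_w\sigma)$ for $\sigma\in\Sigma_a$. By construction, each $s\in L$ leads $\mathcal{S}$ to $\frac{q_0s}{A_{P(s)}}$, and
\begin{equation} \label{eq:L}
L=\{s\in L(G)\mid q_0t\in A_{P(t)}\text{ for every prefix $t$ of $s$}\}.
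\end{equation}
This language is prefix-closed. Each $A_w$ is closed, hence live, and has no doomed state.

\textbf{The labels are the estimates.} By~\eqref{eq:L}, $E_L(w)\subseteq A_w$. We prove the reverse inclusion by induction on $w$. For $w=\epsilon$ it is (R2). Let $q\in A_{w\sigma}$. By (R2), there are a state $p\in A_w$ and a hidden string $t$ that leads from $p\sigma$ to $q$ inside $A_{w\sigma}$. By induction, $p=q_0s$ for some $s\in L$ with $P(s)=w$. Then $s\sigma t\in L$ by~\eqref{eq:L}, so $q\in E_L(w\sigma)$.

\textbf{$L$ is a solution.} Since (D2) does not apply, no $E_L(w)=A_w$ is a nonempty subset of $Q_m$. Hence $L$ is opaque. Let $s\in L$ and $\sigma\in\Sigma_{uc}$ with $s\sigma\in L(G)$, and put $w=P(s)$. Since (D3) does not apply, $q_0s\sigma$ lies in $A_w$ if $\sigma$ is hidden, and in $T(A_w\sigma)\subseteq A_{w\sigma}$ if $\sigma$ is visible. Hence $s\sigma\in L$, and $L$ is controllable.

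\textbf{$L$ contains every solution $K$.} By (R1) and both parts of Lemma~\ref{lem:layers},
$$V_0(w)\subseteq X\implies E_K(w)\subseteq R(X).$$
With~\eqref{eq:layers}, this gives $E_K(\epsilon)\subseteq A_\epsilon$, and shows that $E_K(w)\subseteq A_w$ implies $E_K(w\sigma)\subseteq A_{w\sigma}$. So $E_K(w)\subseteq A_w$ for all $w$. As $K$ is prefix-closed, \eqref{eq:L} gives $K\subseteq L$. \qed
\end{proof}

\subsection{Time complexity analysis of the \texttt{BUILD} algorithm}
Let $n=|Q|$ and $m=|\Sigma|\geq1$. We store subsets of $Q$ as bit vectors, and charge unit cost for a Boolean operation, a comparison or a table access. The analysis in~\cite{Moulton2021} likewise charges unit cost for relabelling or looking up an estimate.

\begin{proposition}[Size and running time] \label{prop:time}
The automaton $\mathcal{S}$ has at most $n2^n$ states. In this cost model \texttt{BUILD}, including \texttt{PRUNE}, can be run in time $\mathcal{O}(mn2^n)$.
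\end{proposition}
\begin{proof}
First tabulate the maps $X\mapsto X\sigma$ and $X\mapsto X^+$, with their lists of preimages, in time $\mathcal{O}(mn2^n)$. For each live set, keep the list of entries of $T$ that equal it. Each entry shrinks at most $n$ times, so all replacements together cost $\mathcal{O}(n2^n)$.

To find doomed states, \emph{flag} a set $A$ if $\emptyset\neq A\subseteq Q_m$, if $A\sigma\not\subseteq A$ for some hidden $\sigma\in\Sigma_{uc}$, or if $A\sigma$ is not live for some visible $\sigma\in\Sigma_{uc}$. The first two conditions never change. A set ceases to be live at most once, and we then flag its preimages under visible uncontrollable events. The flags thus cost $\mathcal{O}(m2^n)$ in total.

A live set $A$ has a doomed state exactly when $A\not\subseteq T(A^+)$, or $A$ is closed and flagged. This test takes constant time. Keep a queue of sets to be tested, initially all of them, and put $A$ back whenever it is newly flagged or $T(A^+)$ changes. Each set is tested at most $n+2$ times. After a successful test we find a doomed state in time $\mathcal{O}(mn)$. This happens at most once for each set, since the set then ceases to be live.

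Finally, each $R(X)$ costs $\mathcal{O}(n)$. The states of $\mathcal{S}$ lie in $Q\times2^Q$, and each is processed in time $\mathcal{O}(m)$. \qed
\end{proof}

\subsection{Discussion}
The argument is short because it never describes a partly controlled plant. The method of~\cite{Dubreil2010} passes through a sequence of automata and examines the paths to disclosure in each. The argument of~\cite{Moulton2021} tries to keep the estimates exact after every round, using five lemmas and three equivalence relations on strings. Here the intermediate tables need only satisfy the inclusion in Lemma~\ref{lem:layers}(a), and exactness is checked once, at the end. Even the existence of a largest solution is a conclusion and is not needed in advance.

The subobserver relationship keeps a role. The inclusion $E_K(w)\subseteq A_w$, from which maximality follows, says that the estimates of any solution form a subobserver of the estimates of $L$.

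There is a practical price. As written, \texttt{PRUNE} stores all subsets of $Q$, even when the observer of $G$ is small, so Proposition~\ref{prop:time} matches only the worst-case bound claimed in~\cite{Moulton2021}. We also give no substitute for the linear-time update of $G\,||\,H$ claimed for \texttt{REFINE}, which our synthesis does not need.

\section{Conclusion}
Deleting and relabelling states of the composition of a plant with its observer does not solve the opacity control problem, because control can split an estimate. Performing the deletions in a table of all subsets does solve it. For a finite deterministic plant and a supervisor that observes every event, three one-step rules and one invariant yield the maximally permissive supervisor for current-state opacity, labelled with the exact estimates of an adversary who knows its policy.

\end{document}
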